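# A short proof of asymptotic linearity for treatment effect variable importance measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Treatment effect variable importance measures (TE-VIMs) indicate which patient characteristics account for variation in the benefit of a treatment. Their confidence intervals rest on a theorem of Hines, Diaz-Ordaz and Vansteelandt, by which an estimator built from data-adaptive working models is asymptotically linear. Here we give a short and elementary proof. The estimator averages a difference of two squares, which we factorise instead of expanding. A single truncation inequality then replaces the six-term expansion and the two imported theorems of the original argument, under weaker regularity conditions. We also make explicit a consistency condition that the original proof uses but its statement omits. We show by example that the theorem is false without it, and determine how far it can be relaxed.

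## 1 Introduction

Treatments rarely benefit all patients equally, and investigators often wish to know which characteristics drive the differences. Such questions concern the conditional average treatment effect (CATE), $\tau(x)\equiv E(Y^1-Y^0|X=x)$, where $Y^a$ is the potential outcome under exposure $a$ and $X\in\mathbb R^p$ is a covariate vector. Building on the variance of treatment effect (VTE) of Levy et al. (2021) and the regression-VIMs of Williamson et al. (2021a), Hines et al. (2022) measure the importance of the covariates indexed by $s\subseteq\{1,\dots,p\}$ through

$$\Psi_s\equiv\frac{\Theta_s}{\Theta_p},\qquad \Theta_s\equiv E[\mathrm{var}\{\tau(X)|X_{-s}\}].\tag{1}$$

Here $X_{-s}$ collects the remaining covariates and the subscript $p$ stands for the full index set, so that $\Theta_p$ is the VTE.

Their Theorem 1 states that an estimator of $\Psi_s$ is asymptotically linear, and hence consistent and asymptotically normal. The delicate step is to show that the estimated influence curve (IC) converges in mean square. They expand its error into six terms, and control these through Theorem 1 of Williamson et al. (2021a) and Theorem 5.1 of Chernozhukov et al. (2018).

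We show that neither the expansion nor these theorems are needed. Up to a constant, the estimated IC is a bounded convergent function multiplied by a function that converges in mean square, and any such product converges in mean square. The same observation handles the estimated pseudo-outcome.

The original statement requires one correction. Its proof uses consistency of the estimated pseudo-outcome, which does not follow from the listed assumptions, and without which the conclusion can fail. We therefore state this condition explicitly. It appears to have been intended, since a later version describes the working models as consistent (Hines et al., 2023).

In Section 2 we state the theorem and outline the argument. Section 3 examines the consistency condition, and Section 4 discusses related work. The whole proof of the theorem is in Appendix A; the other appendices contain complements.

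## 2 Methodology

### 2.1 The estimand

Let $z_1,\dots,z_n$ be independent draws of $Z=(Y,A,X)\sim P$, with $A\in\{0,1\}$. Write $\mu_a(x)\equiv E(Y|A=a,X=x)$ and $\pi(x)\equiv E(A|X=x)\in(0,1)$. The usual causal assumptions identify the CATE as $\tau=\mu_1-\mu_0$, which we take as its definition from now on.

We write $Pf$ and $P_nf$ for the population and sample means of $f(Z)$, and $\|f\|\equiv(Pf^2)^{1/2}$, with any fitted functions held fixed. Throughout,

$$\hat f\to f\quad\text{means}\quad\|\hat f-f\|=o_P(1).$$

The index $t$ stands for either $s$ or $p$. With $\tau_t(x)\equiv E\{\tau(X)|X_{-t}=x_{-t}\}$ and $d_t\equiv\tau-\tau_t$, we have $\Theta_t=\|d_t\|^2$. The pseudo-outcome (Robins et al., 1994) is

$$\varphi(z)\equiv w(a,x)\{y-\mu_a(x)\}+\mu_1(x)-\mu_0(x),\qquad w(a,x)\equiv\frac{a}{\pi(x)}-\frac{1-a}{1-\pi(x)},\tag{2}$$

and satisfies $E(\varphi|X)=\tau$.

### 2.2 Efficient estimation

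Let $\hat w$ and $\hat\varphi$ result from substituting working models $\hat\pi,\hat\mu_0,\hat\mu_1$ into (2). Let $\hat\tau$ be any CATE estimator, and let $\hat\tau_t$ be an estimator of $\tau_t$ that depends on $x$ only through $x_{-t}$, so that $\hat\tau_p$ is a constant. Putting $\hat d_t\equiv\hat\tau-\hat\tau_t$, define

$$\hat\ell_t\equiv(\hat\varphi-\hat\tau_t)^2-(\hat\varphi-\hat\tau)^2=\hat d_t\,(2\hat\varphi-\hat\tau-\hat\tau_t),\tag{3}$$

and let $\ell_t$ be the same expression without hats. The estimators and ICs of Hines et al. (2022) are

$$\hat\Theta_t\equiv P_n\hat\ell_t,\qquad\hat\Psi_s\equiv\frac{\hat\Theta_s}{\hat\Theta_p},\qquad\phi_t\equiv\ell_t-\Theta_t,\qquad\Phi_s\equiv\frac{\phi_s-\Psi_s\phi_p}{\Theta_p}.$$

We keep their numbering of assumptions, and label the consistency condition (A0). Each assumption is for $t\in\{s,p\}$ and $a\in\{0,1\}$.

- **(A0)** $\hat\varphi\to\varphi$, at no particular rate.
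- **(A1)** $\|\hat\tau-\tau\|$ and $\|\hat\tau_t-\tau_t\|$ are $o_P(n^{-1/4})$.
- **(A2)** $P|(\pi-\hat\pi)(\mu_a-\hat\mu_a)|=o_P(n^{-1/2})$.
- **(A3)** $\hat d_t^{\,2}\le\delta$ almost surely, for a constant $\delta<\infty$.
- **(A4)** $\epsilon\le\hat\pi\le1-\epsilon$ almost surely, for a constant $\epsilon>0$.
- **(A5)** With probability tending to one, $\hat\ell_t$ belongs, up to an additive constant, to a fixed $P$-Donsker class $\mathcal G_0$.

**Theorem 1** *Suppose that $\Theta_p\ne0$, $\|\varphi\|<\infty$ and (A0)–(A4) hold. Suppose also that either the working models are fitted on an independent sample, or (A5) holds. Then $P\Phi_s=0$, $\|\Phi_s\|<\infty$ and*

$$\hat\Psi_s-\Psi_s=P_n\Phi_s+o_P(n^{-1/2}).\tag{4}$$

*Consequently $\hat\Psi_s$ is consistent, and $n^{1/2}(\hat\Psi_s-\Psi_s)$ has limiting distribution $\mathcal N(0,\|\Phi_s\|^2)$. Given the other assumptions, (A0) holds whenever $\hat\pi\to\pi$ and $\hat\mu_a\to\mu_a$ for $a=0,1$.*

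When $\Psi_s\in\{0,1\}$ we have $\Phi_s=0$, and the limit is a point mass.

Apart from (A0), these hypotheses are weaker than the original ones in three respects.

1. The original (A2) uses the $L_2$ norm of the product. Ours uses the $L_1$ norm, and so also follows from the familiar condition $\|\pi-\hat\pi\|\,\|\mu_a-\hat\mu_a\|=o_P(n^{-1/2})$.
2. The original (A6) and (A7) bound $\tau,\hat\tau,\hat\tau_t,\hat\mu_a$, $\mathrm{var}(\varphi|X)$ and $\mathrm{var}(Y|X)$ uniformly. We use only their consequence $\|\varphi\|<\infty$.
3. Either an independent sample or (A5) suffices.

### 2.3 Proposed argument

As usual, we must control a remainder term and an empirical process term. Both are read off from the factorisation in (3).

For the remainder, $\hat\ell_t$ is affine in $\hat\varphi$, with a bounded slope that depends only on $x$. Its mean therefore follows from one conditional expectation and Pythagoras' theorem.

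For the empirical process term, the first factor in (3) is bounded and both factors converge, so that $\hat\ell_t\to\ell_t$. The weighted residual in (2) has the same structure, which gives $\hat\varphi\to\varphi$ for consistent working models.

No initial plug-in estimator or pathwise derivative enters the proof. With an independent sample, the asymptotics require only Chebyshev's inequality, the central limit theorem and Slutsky's theorem.

## 3 The role of consistency

To see that (A0) cannot be omitted, consider a randomised trial in which $X_1,X_2,B$ are uniform on $\{-1,1\}$ and $U\sim\mathcal N(0,1)$, all independent, and

$$A=(1+B)/2,\qquad Y=A(X_1+X_2)+U.$$

For $s=\{1\}$ we have $d_s=X_1$, $d_p=\tau=X_1+X_2$, $\Theta_p=2$ and $\Psi_s=1/2$. Let $\hat\pi,\hat\tau,\hat\tau_s,\hat\tau_p$ equal their true values, but let $\hat\mu_a=\mu_a+1$.

All seven original assumptions hold. The errors in (A1) and the product in (A2) vanish, and (A3) and (A4) are immediate. The working models are non-random and $\hat\ell_t$ is square integrable, which gives independence and (A5). For (A6) and (A7), we have $|\tau|\le2$, $|\hat\mu_a|\le3$, $\mathrm{var}(\varphi|X)=4$ and $\mathrm{var}(Y|X)\le2$.

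However, $\varphi=\tau+2BU$ whereas $\hat\varphi=\tau+2B(U-1)$. Thus $\hat\ell_t=d_t^2+4d_tB(U-1)$, and

$$\hat\Psi_s-\Psi_s=\frac{2}{\hat\Theta_p}\,P_n\Big\{(X_1-X_2)B(U-1)-\tfrac12X_1X_2\Big\}.$$

Since $\hat\Theta_p$ tends to 2, the limiting variance of $n^{1/2}(\hat\Psi_s-\Psi_s)$ is $17/4$. The IC $\Phi_s$ is the expression in braces with $U$ in place of $U-1$, and has variance $9/4$. The original conclusion therefore fails.

The next result, proved in Appendix B, describes what happens without (A0). Its bound on $\hat\mu_a$ comes from the original (A7), while the moment condition on $Y$ is additional.

**Theorem 2** *Suppose that $\Theta_p\ne0$, $\|\varphi\|<\infty$, $E(Y^2)<\infty$ and (A1)–(A4) hold. Let the working models be fitted on an independent sample, with $|\hat\mu_a|\le K$ for a constant $K$. Put $h\equiv d_s-\Psi_sd_p$ and $q\equiv h(\hat\varphi-\varphi)$. Then*

$$\hat\Psi_s-\Psi_s=P_n\Phi_s+\frac2{\Theta_p}(P_n-P)q+o_P(n^{-1/2})=O_P(n^{-1/2}),\tag{5}$$

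*and (4) holds if and only if $q\to0$. When $h(X)\neq0$ almost surely, (4) holds if and only if (A0) does.*

## 4 Related work and extensions

The closest work is Hines et al. (2022), to whom the estimator, its IC, the ratio argument and the remainder formula (9) are due. The revised version (Hines et al., 2023) allows sample splitting in place of a Donsker condition and drops several uniform bounds. It retains the bounded conditional variances and the $L_2$ form of (A2).

Li et al. (2026) study a targeted estimator of $\Theta_s$, and bound the pseudo-outcome part of the remainder by a product of $L_2$ norms. Their theorem takes mean square convergence of the estimated IC as a hypothesis, as does the general framework of Williamson et al. (2021b). Ziersen and Martinussen (2024) extend TE-VIMs to censored outcomes. Yu (2026) tests for a zero VTE under fourth moment and boundedness conditions, and stresses that first-order errors cancel between the two squares in (3). Our step-by-step comparison of proofs is with the 2022 text; for these other papers we compare stated results and hypotheses only.

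The tools we use are standard. The split into remainder and empirical process terms, and the conditional use of Chebyshev's inequality, are reviewed by Kennedy (2022). Lemma 1 and the truncation in Appendix B are textbook uniform integrability arguments. It is also well known for the average treatment effect that an inconsistent working model can alter the IC, see e.g. Kennedy (2016). Our contribution is to apply Lemma 1 to the factorised form (3), together with the analysis in Section 3.

Theorem 1 extends to cross-fitting with a fixed number of folds of comparable size, chosen independently of the data. If the assumptions hold for each training set, one applies (6) below within each fold and averages with weights proportional to fold size.

The theorem itself makes no efficiency claim. For completeness, Appendix C shows that the remainder formula also identifies $\Phi_s$ as the efficient IC.

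## 5 Conclusion

Asymptotic linearity of the TE-VIM estimator follows from factorising a difference of squares and applying one truncation inequality. The argument accommodates both sample splitting and Donsker conditions, and needs only a second moment of the pseudo-outcome. It also separates two requirements: the rate conditions control the bias, while consistency of the pseudo-outcome delivers the stated IC.

## A Estimator Asymptotic Distribution

### A.1 Ratio

It suffices to show, for $t\in\{s,p\}$, that $\phi_t$ is square integrable with mean zero and that

$$\hat\Theta_t-\Theta_t=P_n\phi_t+o_P(n^{-1/2}).\tag{6}$$

Indeed, $\hat\Theta_p$ then tends in probability to $\Theta_p\neq0$. The central limit theorem and Slutsky's theorem give (4) and its consequences, because

$$\hat\Psi_s-\Psi_s=\frac{(\hat\Theta_s-\Theta_s)-\Psi_s(\hat\Theta_p-\Theta_p)}{\hat\Theta_p}.\tag{7}$$

### A.2 Estimator for $\Theta_t$

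By Jensen's inequality, $\|\tau_t\|\le\|\tau\|\le\|\varphi\|<\infty$. We work on the event, of probability tending to one, that $\hat\tau_t,\hat\tau,\hat\varphi$ also have finite norm. Write

$$\hat\Theta_t-\Theta_t=(P_n-P)\ell_t+\underbrace{P\hat\ell_t-\Theta_t}_{R}+\underbrace{(P_n-P)(\hat\ell_t-\ell_t)}_{H_n}.\tag{8}$$

**The remainder term**

Since (3) is affine in $\hat\varphi$ with slope $2\hat d_t$,

$$\hat\ell_t=(\tau-\hat\tau_t)^2-(\tau-\hat\tau)^2+2\hat d_t(\hat\varphi-\tau).$$

As $\tau-\tau_t$ is orthogonal to functions of $X_{-t}$, the first square has mean $\Theta_t+\|\tau_t-\hat\tau_t\|^2$. Conditioning on $X$ in the last term gives

$$R=\|\tau_t-\hat\tau_t\|^2-\|\tau-\hat\tau\|^2+2P(\hat d_t\,r),\tag{9}$$

where, directly from (2),

$$r\equiv E(\hat\varphi|X)-\tau=(\pi-\hat\pi)\left\{\frac{\mu_1-\hat\mu_1}{\hat\pi}+\frac{\mu_0-\hat\mu_0}{1-\hat\pi}\right\}.\tag{10}$$

By (A2) and (A4), $P|r|=o_P(n^{-1/2})$. Hence $R=o_P(n^{-1/2})$ by (A1) and (A3). The same calculation without hats gives $P\ell_t=\Theta_t$, so $P\phi_t=0$ and the first term of (8) is $P_n\phi_t$.

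**The empirical process term**

**Lemma 1** *Let $b,g$ be fixed functions with $\|g\|<\infty$. If $\hat b\to b$, $\hat g\to g$ and $|\hat b|\le C$ for a constant $C$, then $|b|\le C$ almost surely and $\hat b\hat g\to bg$.*

*Proof.* The non-random number $\|(|b|-C)_+\|$ is at most $\|\hat b-b\|$, and so is zero. Since $\hat b\hat g-bg=\hat b(\hat g-g)+(\hat b-b)g$, for every $M>0$,

$$\|\hat b\hat g-bg\|\le C\|\hat g-g\|+M\|\hat b-b\|+2C\|g\,1(|g|>M)\|.$$

The last term is arbitrarily small for large $M$, and the others are $o_P(1)$ for fixed $M$. ∎

By (A0), (A1) and (A3), the lemma applies to the two factors in (3). Hence $\|\ell_t\|<\infty$ and $\hat\ell_t\to\ell_t$.

If $f$ is a square integrable function determined by an independent training sample, then

$$E\big[n\{(P_n-P)f\}^2\,\big|\,\text{training sample}\big]=\|f\|^2-(Pf)^2.\tag{11}$$

Chebyshev's inequality therefore bounds $Pr(n^{1/2}|H_n|>\eta)$ by $E\min(1,\|\hat\ell_t-\ell_t\|^2/\eta^2)$, which tends to zero for each $\eta>0$.

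Under (A5) we instead use Lemma 19.24 of van der Vaart (1998): if $\hat f$ lies in a fixed $P$-Donsker class with probability tending to one, and $\hat f\to f\in L_2(P)$, then $(P_n-P)(\hat f-f)=o_P(n^{-1/2})$. We apply it with $\hat f=\hat\ell_t-P\hat\ell_t$, $f=\phi_t$ and the centred class $\{g-Pg:g\in\mathcal G_0\}$.

In either case $H_n=o_P(n^{-1/2})$, which proves (6).

**Consistent working models**

Finally, suppose that $\hat\pi\to\pi$ and $\hat\mu_a\to\mu_a$. The bounds in (A4) pass to the limit $\pi$, so $|\hat w|\le\epsilon^{-1}$ and $|\hat w-w|\le\epsilon^{-2}|\hat\pi-\pi|$. Since $|w|\ge1$, we also have $\|Y-\mu_A(X)\|\le\|\varphi-\tau\|<\infty$. Lemma 1, applied to $\hat w$ and $y-\hat\mu_a(x)$, now gives (A0) through (2). This completes the proof of Theorem 1. ∎

## B Inconsistent Pseudo-outcomes

Under the assumptions of Theorem 2,

$$|\hat\varphi-\varphi|\le F\equiv(|y|+K)/\epsilon+2K+|\varphi|,\qquad\|F\|<\infty.$$

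In particular $\|\hat\varphi\|<\infty$, so the bound on $R$ in Appendix A holds without (A0).

**The expansion**

By (3),

$$\hat\ell_t-\ell_t-2d_t(\hat\varphi-\varphi)=\{\hat d_t(2\varphi-\hat\tau-\hat\tau_t)-\ell_t\}+2(\hat d_t-d_t)(\hat\varphi-\varphi).$$

Both terms on the right tend to zero by Lemma 1, the second being at most $2|\hat d_tF-d_tF|$ in absolute value. Hence (8) and (11) give

$$\hat\Theta_t-\Theta_t=P_n\phi_t+2(P_n-P)\{d_t(\hat\varphi-\varphi)\}+o_P(n^{-1/2}).$$

The middle term is $O_P(n^{-1/2})$ by (11), as $|d_t|\le\delta^{1/2}$. Substitution into (7) yields (5).

**Necessity and sufficiency**

By (5), statement (4) is equivalent to $S_n\equiv n^{1/2}(P_n-P)q=o_P(1)$. If $q\to0$, this follows from (11).

Conversely, suppose that $S_n=o_P(1)$, and note that $|q|\le G\equiv2\delta^{1/2}F$. Write $S_n=S_n'+S_n''$, corresponding to $q1(G\le M)$ and $q1(G>M)$. Given the training sample, $S_n'$ is a normalised sum of independent centred variables bounded by $2M$, so $E(S_n'^{\,4})\le3(2M)^4$. For $\eta>0$ we have $|S_n|\le\eta+|S_n'|1(|S_n|>\eta)+|S_n''|$. The Cauchy–Schwarz inequality and (11) then give

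$$\{E(S_n^2)\}^{1/2}\le\eta+2M\{3Pr(|S_n|>\eta)\}^{1/4}+\|G\,1(G>M)\|.$$

Letting $n$ and then $M$ tend to infinity, and $\eta$ to zero, shows that $E(S_n^2)$ tends to zero. By (11) and Markov's inequality, $\|q\|^2-(Pq)^2=o_P(1)$. Since $h$ is bounded, $Pq=P(hr)=o_P(1)$, and so $q\to0$.

Boundedness of $h$ also shows that (A0) implies $q\to0$. When $h\ne0$ almost surely, the converse follows from

$$\|\hat\varphi-\varphi\|\le\eta^{-1}\|q\|+\|F\,1(|h|<\eta)\|,$$

because the last term vanishes as $\eta$ decreases to zero. ∎

## C Derivation of Efficient Influence Curve

We use the known principle that a second-order remainder implies pathwise differentiability, see e.g. Kennedy et al. (2021). Assume that $\Theta_p\neq0$, $\|\varphi\|<\infty$, $\epsilon\le\pi\le1-\epsilon$ and $d_t$ is bounded, as is the case in Theorem 1 with consistent working models.

For a bounded mean-zero function $S$ and small $\gamma$, let $dQ_\gamma=(1+\gamma S)\,dP$. The $L_2(Q_\gamma)$ and $L_2(P)$ norms are uniformly equivalent, and

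$$E_{Q_\gamma}(V|W)-E(V|W)=\frac{\gamma\,\mathrm{cov}(V,S|W)}{1+\gamma E(S|W)},$$

which has norm $O(\gamma)$ whenever $\|V-E(V|W)\|<\infty$. Applied to $A$ given $X$ and to $Y$ given $(A,X)$, this shows, using the bounds on $\pi$, that $\pi,\mu_0,\mu_1$ and hence $\tau$ change by $O(\gamma)$ in norm. Applied to $\tau(X)$ given $X_{-t}$, it shows the same for $\tau_t$, since conditional expectation is a contraction.

Now use (9) and (10) with $Q_\gamma$ as the true distribution and the functions belonging to $P$ as the working models. This gives $Q_\gamma\ell_t-\Theta_t(Q_\gamma)=O(\gamma^2)$, that is,

$$\Theta_t(Q_\gamma)=\Theta_t+\gamma P(\phi_tS)+O(\gamma^2).$$

Bounded scores are dense in the nonparametric tangent space, so $\phi_t$ is the efficient IC of $\Theta_t$. By the quotient rule, $\Phi_s$ is the efficient IC of $\Psi_s$. ∎
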